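# When Does the Solvable Attention Learn In Context? A 3/2-Power Criterion for the Shared Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask sparse feature regression each task has a single strength $\Lambda_s$, so linear self-attention can fit the data either by memorizing the strengths or by reading them from the context. Lyu, Wang and Zhu solved its dynamics with a separate readout row for each task. This paper asks which solution is learned with the usual readout, whose single row couples all tasks. We study gradient flow with a masked query, started from a value matrix proportional to the identity and a zero key-query matrix. For bounded positive strengths and a fixed context length, we prove that the memorized part of every prediction vanishes in the limit if and only if $\sum_s\Lambda_s^{3/2}=\infty$, whatever the task frequencies. For power-law frequencies and $\Lambda_s\propto s^{-\gamma}$, we determine the loss up to constants, jointly in time and model size, and find three phases. When about $K$ tasks have been fitted, the number solved in context is of order $K$ for $\gamma\le1/2$, of order $K^{2/\gamma-3}$ for $1/2<\gamma<2/3$, and bounded for $\gamma>2/3$. In the middle phase, with unlimited model size, a rare task is first memorized and is converted to in-context prediction polynomially later, along an explicit algebraic curve.

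## 1 Introduction

Transformers improve predictably with training time and model size (Kaplan et al., 2020), and they learn to infer tasks from their context (Brown et al., 2020). Lyu, Wang and Zhu (2025) brought these phenomena into one model. They introduced *multitask sparse feature regression* (MSFR), solved the gradient flow of linear self-attention on it for long contexts, and derived neural scaling laws.

Two features of their framework deserve attention. First, a query identifies its task and each task has one strength, so zero loss does not require reading the labels in the context. Their Appendix A obtains in-context prediction by constraining certain weights to vanish. Second, the prediction for task $s$ is read from row $s$ of the output. This decouples the tasks, whereas the usual readout takes every prediction from the label row.

*If the usual readout is restored and no weight is constrained, does the model learn in context? Which tasks does it learn that way, and when?* The Riccati solution cannot answer these questions, since all tasks now interact through one weight. We answer them for gradient flow with a masked query and the initialization in Assumption 2.1. Related works are discussed in Appendix A.

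**Our Contributions.**

1. We give *a necessary and sufficient condition for memorization to disappear*: $\sum_s\Lambda_s^{3/2}\psi_s^{-1/2}=\infty$, for bounded strengths $\Lambda_s$ and context lengths $\psi_s$. When the sum is finite, in particular for finitely many tasks, we determine the final shared weight up to absolute constants. Neither statement involves the task frequencies (Theorem 3.1).

2. For power-law data we prove *two-sided scaling laws for the loss and for the number of tasks solved in context*, uniformly in time and model size (Theorem 4.1).

3. We identify *a phase in which in-context prediction replaces memorization long after the task is fitted*, without weight decay, and compute the limiting shape of this transition (Theorem 4.2).

## 2 Setup of Framework

**Notations.** A dot denotes a time derivative, and $a_\pm=\max\{\pm a,0\}$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the fixed data parameters and on the initial scale $u_0$. They never depend on the task $s$, the time $t$ or the model size $D$.

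### 2.1 Multitask Sparse Feature Regression

Task $s\in\{1,2,\dots\}$ has probability $p_s>0$, strength $\Lambda_s>0$ and context length $\psi_s>0$. A prompt for task $s$ with strength $\lambda$ contains $\psi_s$ tokens $\boldsymbol g_i=(\varepsilon_i\boldsymbol e_s,\lambda\varepsilon_i)$ and a query $\hat{\boldsymbol g}=(\hat\varepsilon\boldsymbol e_s,0)$. Here $\boldsymbol e_s$ is a basis vector and $\varepsilon_i,\hat\varepsilon\in\{\pm1\}$. The target is $\lambda\hat\varepsilon$.

Training prompts always have $\lambda=\Lambda_s$. Other values of $\lambda$ test whether the model uses its context.

### 2.2 Linear Self-Attention with a Shared Readout

Let $\boldsymbol v=(v_1,v_2,\dots;u)$ be the label row of the value matrix. We mask the query out of the keys and values, as in Ahn et al. (2023). This gives exactly the zero-th order matrix $\psi_s\boldsymbol H_s^0$ from which Lyu et al. derive their scaling laws. The prediction is

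$$\boldsymbol v^\top\Big(\sum_i\boldsymbol g_i\boldsymbol g_i^\top\Big)\boldsymbol W_{KQ}\,\hat{\boldsymbol g}=\hat\varepsilon F_s(\lambda),\qquad F_s(\lambda)=\psi_s(v_s+\lambda u)(w_s+\lambda z_s),\tag{1}$$

where $w_s$ and $z_s$ are the $s$-th entry and the label entry of column $s$ of $\boldsymbol W_{KQ}$. The weight $u$ is shared by all tasks.

A model of size $D\in\mathbb N\cup\{\infty\}$ represents the tasks $s\le D$ and predicts zero on the others. All weights follow the gradient flow of

$$L=\frac12\sum_sp_s\big(F_s(\Lambda_s)-\Lambda_s\big)^2.$$

**Assumption 2.1.** The sequences $\Lambda_s$ and $\psi_s$ are bounded. Initially $\boldsymbol W_{KQ}=0$ and the value matrix is $u_0$ times the identity, for some $u_0>0$. Thus $u(0)=u_0$ and $v_s(0)=w_s(0)=z_s(0)=0$.

## 3 A Criterion for In-Context Learning

Section 3.1 reduces the dynamics to a normal form, and Section 3.2 describes its limit.

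### 3.1 Learning Dynamics

Gradient flow gives $\dot z_s=\Lambda_s\dot w_s$ and $\dot u=\sum_s\Lambda_s\dot v_s$. Hence $z_s=\Lambda_sw_s$ and $u=u_0+\sum_s\Lambda_sv_s$. Define

$$\sigma_s=(\psi_s\Lambda_s)^{1/2}(1+\Lambda_s^2)^{1/4},\qquad\mu_s=\Lambda_s^2/\sigma_s,\qquad\omega_s=p_s\sigma_s^2,$$

and change variables to

$$x_s=\frac{\sigma_sv_s}{\Lambda_s},\quad y_s=\frac{\sigma_s\sqrt{1+\Lambda_s^2}\,w_s}{\Lambda_s},\quad U_s=\sigma_su,\quad A_s=x_s+U_s,\quad r_s=1-A_sy_s.$$

For $s\le D$, substitution gives

$$\textbf{Learning dynamics:}\quad\dot x_s=\omega_sr_sy_s,\qquad\dot y_s=\omega_sr_sA_s,\qquad u=u_0+\sum_{s\le D}\mu_sx_s,\tag{2}$$

with $x_s(0)=y_s(0)=0$. For $s>D$ we set $x_s=y_s=0$. Then $L=\frac12\sum_sp_s\Lambda_s^2r_s^2$, and Eq. (1) becomes

$$F_s(\lambda)=\big(M_s\Lambda_s+I_s\lambda\big)\frac{1+\lambda\Lambda_s}{1+\Lambda_s^2},\qquad M_s=x_sy_s,\quad I_s=U_sy_s.\tag{3}$$

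We call $M_s$ the *memorized share* and $I_s$ the *in-context share*. The first multiplies the strength seen in training and is all that remains when the context labels are zero. The second multiplies the strength in the prompt. The last factor in Eq. (3) is constant in time and tends to $1$ as $\Lambda_s\to0$. The loss sees only $M_s+I_s=1-r_s$.

### 3.2 Limit of the Learning Dynamics

**Procedure sketch.** The usual conserved quantity $A_s^2-y_s^2$ of an isolated task is lost when $u$ moves. We replace it with a cubic quantity whose derivative does not involve $\dot u$:

$$m_s:=x_s-\frac{y_s^3}{3},\qquad\dot m_s=\omega_sr_s^2y_s.\tag{4}$$

This identity forces $x_s\ge y_s^3/3$. Every fitted task must therefore contribute at least a constant times $\mu_s\min\{1,U_s^{-3}\}$ to $u$. We then bound the upward variation of $u$ while it doubles, and show that these contributions also limit its growth, in whatever order the tasks are learned. This leads to

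$$\Sigma(B)=\sum_{s\le D}\mu_s\min\{1,(\sigma_sB)^{-3}\},\qquad B>0.$$

**Theorem 3.1** (The 3/2-power criterion). *Under Assumption 2.1, $M_s+I_s\to1$ as $t\to\infty$ for every $s\le D$.*

*(a) If $\sum_{s\le D}\Lambda_s^{3/2}\psi_s^{-1/2}=\infty$, then $u\to\infty$, and $M_s\to0$, $I_s\to1$ for every $s$.*

*(b) Otherwise, let $\bar u$ be the unique solution of $\bar u=u_0+\Sigma(\bar u)$. Then $u$ and all shares converge, and*

$$\frac{\bar u}{24}\le u(\infty)\le32\bar u,\qquad\sup_tI_s(t)\le48\sigma_s\bar u,\qquad\inf_{s\le D}M_s(\infty)>0.$$

The proof is in Appendix B.

**Remark 1.** The conclusion in (a) is a collective effect. If every task has a private row, started from the same vector, each task is a one-task copy of Eq. (2). Part (b) then gives $I_s\le48(\sigma_su_0+\Lambda_s^2)$, so sufficiently weak tasks are always memorized.

**Remark 2.** For a fixed context length $\psi$, the mask can be dropped if $z_s$ is frozen at zero. Put $n_s^2=\Lambda_s/(\psi+1)$ and $(x_s,y_s)=(v_s,w_s)/n_s$. Then Eq. (2) holds with $\sigma_s=\psi n_s$, $\mu_s=\psi n_s^3$ and $\omega_s=(\psi+1)p_s\Lambda_s$, and all our proofs apply. Here $F_s(\lambda)=M_s\Lambda_s+I_s\lambda$, so (a) gives exactly $F_s(\lambda)\to\lambda$.

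## 4 Neural Scaling Laws for the Shared Readout

We now keep Assumption 2.1 and take the power laws of Lyu et al.:

$$p_s\propto s^{-\alpha},\qquad\psi_s\propto s^{-\beta},\qquad\Lambda_s\propto s^{-\gamma},\qquad\alpha>1,\quad\beta,\gamma\ge0.$$

A fixed context length is the case $\beta=0$. For $\beta>0$ we treat $\psi_s$ as a real weight, as they do. Put $q=\alpha+2\gamma-1$, $h=\alpha+\beta+\gamma$, $\gamma_c=(2+\beta)/3$, and

$$T(s)=\begin{cases}s^{h+\gamma-1/2},&\gamma\le1/2,\\ s^h(1+\log s),&\gamma>1/2,\end{cases}\qquad K=\min\{T^{-1}(t),D\}.$$

We will see that task $s$ is fitted at a time of order $T(s)$, so $K$ is the scale of the number of fitted tasks. Let $K_{\rm ic}$ be the number of tasks with $I_s\ge1/2$. Proofs for this section are in Appendix C.

### 4.1 The Loss and the Number of In-Context Tasks

**Theorem 4.1** (Joint scaling laws). *Uniformly in $t\ge1$ and $D$, we have $L\asymp K^{-q}$, and $u$ and $1+K_{\rm ic}$ have the orders in Table 1.*

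Table 1: Scaling laws of in-context learning

| Strength exponent | $u$ | $1+K_{\rm ic}$ |
|---|---|---|
| $\gamma\le1/2$ | $K^{(1+2\beta)/4}$ | $K$ |
| $1/2<\gamma<\gamma_c$ | $K^{(2+\beta-3\gamma)/2}$ | $K^{(2+\beta-3\gamma)/(\beta+\gamma)}$ |
| $\gamma=\gamma_c$ | $1+\log K$ | $(1+\log K)^{2/(\beta+\gamma)}$ |
| $\gamma>\gamma_c$ | $1$ | $1$ |

Table 2 lists the resulting laws for the loss. For a compute budget $\mathcal C=tD$, the best choice has $KT(K)\asymp\mathcal C$. For the data law, apply Theorem 3.1 to the empirical frequencies of $N$ prompts. Seen tasks are fitted and unseen tasks are predicted as zero, so the expected final loss is $\frac12\sum_sp_s\Lambda_s^2(1-p_s)^N\asymp N^{-q/\alpha}$.

Table 2: Scaling laws of the loss

| Bottleneck | $\gamma\le1/2$ | $\gamma>1/2$ |
|---|---|---|
| Model size $D$ | $D^{-q}$ | $D^{-q}$ |
| Time $t$ | $t^{-q/(h+\gamma-1/2)}$ | $(t/\log t)^{-q/h}$ |
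| Data size $N$ | $N^{-q/\alpha}$ | $N^{-q/\alpha}$ |
| Compute $\mathcal C$ | $\mathcal C^{-q/(h+\gamma+1/2)}$ | $(\mathcal C/\log\mathcal C)^{-q/(h+1)}$ |

**The readout changes the exponents.** For $\beta=\gamma=0$, the time exponent is $(\alpha-1)/(\alpha-\frac12)$, compared with $(\alpha-1)/\alpha$ for private rows. The model and data laws agree with those of Lyu et al. Their time law for $\gamma>0$ assumes $\Lambda_s^2\gg1$ and so concerns a different range of tasks.

**The loss law does not reveal the second threshold.** Table 2 is the same on both sides of $\gamma_c$. Yet for $D=\infty$, every task is eventually solved in context when $\gamma\le\gamma_c$, and only finitely many are when $\gamma>\gamma_c$.

### 4.2 The Trajectory of a Single Task

For $U\ge0$, let $Y(U)$ be the positive root of

$$Y^4+(2+3U)Y=3,\tag{5}$$

and put $\mathcal I(U)=UY(U)$. Since $1-\mathcal I=(2Y+Y^4)/3$, the function $\mathcal I$ increases from $0$ to $1$.

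**Theorem 4.2** (Direct and delayed in-context learning). *For each $\delta>0$ there is $C_\delta$ such that, for all $s\le D$,*

$$M_s+I_s\le\delta\ \text{ if }t\le T(s)/C_\delta,\qquad|M_s+I_s-1|\le\delta\ \text{ if }t\ge C_\delta T(s).$$

*At all times $x_s\lesssim1$, and hence $M_s\lesssim I_s/U_s$. Moreover:*

*(a) If $\gamma\le1/2$, then $\sup_tM_s(t)\lesssim s^{2\gamma-1}$.*

*(b) If $\gamma>1/2$, there is $C$ such that, as $s\to\infty$ and uniformly in $D\ge s$, we have $U_s(CT(s))\to0$ and*

$$\sup_{t\ge CT(s)}\Big(|M_s+I_s-1|+|I_s-\mathcal I(U_s)|\Big)\to0.$$

**In-context learning can be grokked.** For $\gamma<1/2$, rare tasks never acquire an appreciable memorized share. For $\gamma>1/2$, they are first fitted almost entirely by memorization. If also $\gamma<\gamma_c$ and $D=\infty$, they later switch along the curve $\mathcal I$ while staying fitted. By Table 1, the switch occurs at time

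$$T(s)^{\frac{\beta+\gamma}{2+\beta-3\gamma}+o(1)}.$$

For example, when $\beta=0$ and $\gamma=3/5$, a task memorized at time $t$ is solved in context at time $t^{3+o(1)}$.

## 5 Conclusion

With a shared readout, linear self-attention can learn MSFR in context even though no task ever changes its strength. In our setting, the series $\sum_s\Lambda_s^{3/2}\psi_s^{-1/2}$ decides whether memorization disappears, and the frequencies do not enter this criterion.

Our proofs use the sign structure supplied by Assumption 2.1. They do not cover random initialization, softmax attention, or an unmasked query with trainable $z_s$. The time and compute laws concern gradient flow. The curvature grows with $u$, so they need not carry over to gradient descent with a fixed step.

## Appendix

Appendix A discusses related works. Appendix B proves Theorem 3.1, and Appendix C proves Theorems 4.1 and 4.2.

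## A Additional Related Works

**Memorization and in-context learning.** Chan et al. (2022) and Raventós et al. (2023) showed empirically that the task distribution affects which strategy is learned. Lu et al. (2024) derived a task-diversity transition for a reduced linear attention. Nguyen and Reddy (2024) and Gibson et al. (2026) explain such transitions by the relative speeds of competing circuits, and Musat et al. (2026) study circuit competition on an invariant manifold. The idea that a shared circuit can displace memorization late in training appears in Varma et al. (2023), where weight decay drives it. Our results give an exact criterion and two-sided rates for one coupled, unregularized flow.

**Comparison to Zhang et al. (2024, 2025).** These works analyze gradient flow with the usual readout. Their task vectors are resampled symmetrically, which keeps the analogues of $v_s$ and $z_s$ at zero. In MSFR these weights move, and $v_s$ carries the memorized share.

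**Comparison to Bordelon et al. (2024) and Watanabe et al. (2026).** The former found that feature learning changes a time exponent $p<1$ into $2p/(1+p)$. The latter proved this for two-layer linear networks and extended it to greater depth. Our time exponent for $\gamma\le1/2$ has this form, with $p=q/(\alpha+2\beta+2\gamma)$, and the mechanism of acceleration by weight growth is theirs. Their models have no competing memorized solution. The 3/2-power criterion, the delayed phase and the curve in Eq. (5) arise from that competition.

The logistic stage in Appendix C.2 is the one familiar from Saxe et al. (2014), Nam et al. (2024) and Lyu et al. (2025).

## B Proof of the Criterion

The loss is a continuous polynomial in $\theta=(u,v,w,z)\in\mathbb R\times(\ell^2)^3$, with gradient Lipschitz on bounded sets. Since $\|\theta(t)-\theta(0)\|\le\sqrt{tL(0)}$, the flow exists for all time. On bounded time intervals $|\dot v_s|=O(p_s)$, which justifies integrating $\dot u=\sum_s\Lambda_s\dot v_s$ term by term.

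Let $u^*(t)=\max_{[0,t]}u$ and $\tilde L=\frac12\sum_{s\le D}p_s\Lambda_s^2r_s^2$. The difference $L-\tilde L$ is constant. From $-\dot L=\|\dot\theta\|^2$ and Eq. (2),

$$-\dot L=\dot u^2+\sum_{s\le D}\omega_s(A_s^2+y_s^2)\,p_s\Lambda_s^2r_s^2,\tag{6}$$

$$\dot r_s=-\omega_s(A_s^2+y_s^2)r_s-\sigma_sy_s\dot u.\tag{7}$$

We omit the subscript when discussing one task $s\le D$.

### B.1 Consequences of the Cubic Identity

**Lemma B.1.** *At all times:*

1. *$u\ge u_0$, $y\ge0$ and $\dot m\ge0$. In particular, $x\ge y^3/3$ and $r\le1$.*
2. *$y\le\min\{3/2,\sqrt{\omega t/2}\}$ and $x+y\le\sigma u^*(t)(e^{\omega t}-1)$.*
3. *If $Ay\ge\vartheta$ with $0<\vartheta\le1$, then $x\ge\frac{\vartheta^3}{24}\min\{1,U^{-3}\}$.*

*Proof.* Work on the maximal initial interval where $u>0$. We have $\dot y(0)>0$. At a first positive zero of $y$, Eq. (4) would give $x\ge0$ and hence $\dot y\ge\omega U>0$, which is impossible. Thus $y,\dot m,x\ge0$ for every task, and Eq. (2) gives $u\ge u_0$. The interval is therefore $[0,\infty)$.

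For the second claim, $Ay\ge y^4/3$ makes $\dot y$ negative when $y\ge3/2$. The other two bounds follow from

$$\tfrac{d}{dt}y^2=2\omega r(1-r)\le\omega/2,\qquad\tfrac{d}{dt}(x+y)=\omega r(x+y+U).\tag{8}$$

For the third, either $xy\ge\vartheta/2$, so that $x\ge\vartheta/3$, or $Uy\ge\vartheta/2$, so that $x\ge y^3/3\ge\vartheta^3/(24U^3)$. ∎

### B.2 An Upper Bound on the Shared Weight

**Lemma B.2.** *If $u$ reaches a value $B\ge2u_0$ by time $t$, then*

$$B\le32\sum_{s\le D}\mu_s\min\{1,(\sigma_sB)^{-3},(\omega_st)^{3/2}\}.$$

*Proof.* **Step I: a doubling interval.** Let $t_1$ be the first time with $u=B$, and $t_0$ the last earlier time with $u=B/2$. Then $u\ge B/2$ on $J=[t_0,t_1]$. Put

$$P=\int_J(\dot u)_+\,dt,\qquad P_s=\int_J(\dot x_s)_+\,dt=\int_J\omega_s(r_s)_+y_s\,dt.$$

We have $B/2\le P\le\sum_s\mu_sP_s$ and $\int_J(\dot u)_-\,dt\le P<\infty$.

Wherever $r>0$ on $J$, we have $y<1/A\le2/(\sigma B)$. The function $r_+$ has derivative $\mathbf 1_{\{r>0\}}\dot r$ almost everywhere, and $r_+(t_0)\le1$. Integrating Eq. (7) therefore gives

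$$Q:=\int_J\omega(A^2+y^2)r_+\,dt\le1+\frac{2P}{B}\le\frac{4P}{B}.$$

**Step II: three bounds for one task.** First, $r>0$ implies $y\le A^2/A^3\le8(\sigma B)^{-3}A^2$. Hence $P_s\le8(\sigma B)^{-3}Q$.

Second, on $\{r>0\}$ write $\omega ry=\dot m+\omega rAy^2$. Since $Ay^2\le A^2+y^2$, the last term integrates to at most $Q$. As $m$ increases from zero, the integral of $\dot m$ over $\{m<1\}$ is at most $1$. Where $m\ge1$ we have $A\ge1$, so $r^2y\le rAy\le r(A^2+y^2)/2$. Thus $P_s\le1+3Q/2\le8P/B$.

Third, $r\le1$ and Lemma B.1 give $P_s\le(\omega t)^{3/2}$.

Since $2P/B\ge1$, these bounds combine to give

$$P_s\le\frac{32P}{B}\min\{1,(\sigma_sB)^{-3},(\omega_st)^{3/2}\}.$$

Multiply by $\mu_s$, sum over $s$, and divide by $P$. ∎

### B.3 Control of the Residuals

**Lemma B.3.** *Suppose $y\le\bar y$ and $A\ge a>0$ on $[t_0,\infty)$. Set*

$$E=\frac{\bar y^2}{pa^2}\int_{t_0}^\infty\dot u^2\,dt\le\frac{\bar y^2\tilde L(t_0)}{pa^2}.$$

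*Then, for $t\ge t_0$,*

$$r(t)^2\le r(t_0)^2e^{-\omega a^2(t-t_0)}+E,\qquad m(\infty)-m(t_0)\le\frac{\bar y}{a^2}\big(r(t_0)^2+E\big).$$

*Proof.* The bound on $E$ follows from Eq. (6). By Eq. (7), Young's inequality and $\sigma^2/\omega\le1/p$,

$$\tfrac{d}{dt}r^2\le-\omega A^2r^2+\frac{y^2}{pA^2}\dot u^2.$$

Gronwall's inequality gives the first claim. Direct integration gives $a^2\int_{t_0}^\infty\omega r^2dt\le r(t_0)^2+E$, and Eq. (4) gives the second. ∎

### B.4 Proof of Theorem 3.1

Apply Lemma B.3 with $\bar y=3/2$ and $a=\sigma u_0$. It shows that $m(\infty)<\infty$, so each $x_s$ is bounded. Letting $t\to\infty$ and then $t_0\to\infty$ shows that $r_s\to0$.

Suppose $u\to B<\infty$ along a sequence of times tending to infinity. Lemma B.1(3), Eq. (2) and Fatou's lemma give

$$B\ge u_0+\Sigma(B)/24.\tag{9}$$

Now $\mu_s\asymp\Lambda_s^{3/2}\psi_s^{-1/2}$ and $\sigma_s$ is bounded. In case (a), $\Sigma$ is therefore infinite everywhere, and Eq. (9) forces $u\to\infty$. Then $y_s=(1-r_s)/A_s\to0$, so $M_s\to0$ and $I_s\to1$.

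In case (b), $\Sigma$ is finite, continuous and nonincreasing, so $\bar u$ exists and is unique. If $u$ reached $B>32\bar u$, Lemma B.2 would give $B\le32\Sigma(B)\le32\bar u$. Hence $u\le32\bar u$ and $I_s\le48\sigma_s\bar u$ at all times.

Every limit point $B$ of $u$ satisfies $B\ge\bar u/24$. Indeed, if $B<\bar u$, then $\Sigma(B)\ge\Sigma(\bar u)$ in Eq. (9).

To prove convergence, let $Y_s(B)$ be the positive root of $(m_s(\infty)+Y^3/3+\sigma_sB)Y=1$. Along a sequence defining $B$, we have $y_s\to Y_s(B)$. Monotone convergence for $m_s$ and dominated convergence for $y_s$ give

$$B=u_0+\sum_{s\le D}\mu_s\big(m_s(\infty)+Y_s(B)^3/3\big).$$

The right side is nonincreasing in $B$, so there is only one limit point. Thus $u$, $x_s$ and $y_s$ converge.

Finally, $U_s(\infty)$ is bounded above uniformly in $s$, so $x_s(\infty)$ is bounded away from zero by Lemma B.1(3). The same is then true of $M_s(\infty)=x_s(\infty)/A_s(\infty)$. ∎

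## C Proofs of the Scaling Laws

We use the orders

$$\sigma_s\asymp s^{-(\beta+\gamma)/2},\quad\mu_s\asymp s^{(\beta-3\gamma)/2},\quad\omega_s\asymp s^{-h},\quad\Pi(S):=\sum_{s>S}p_s\Lambda_s^2\asymp S^{-q}.$$

Sections C.1 and C.2 prove Theorem 4.2 and the estimates of $L$ and $u$. Section C.3 counts the in-context tasks.

### C.1 The Case $\gamma\le1/2$

Put $b=(1+2\beta)/4$ and $g=h+\gamma-1/2=q+2b$, so that $T(s)=s^g$.

**Step I: upper bound on $u$.** In Lemma B.2, use the second entry of the minimum for $s\le K$ and the third for $K<s\le D$. The latter range is empty unless $t=K^g$. Since $\mu_s\sigma_s^{-3}\asymp s^{2\beta}$,

$$B\lesssim K^{4b}B^{-3}+K^{1+(\beta-3\gamma)/2+3(g-h)/2}=K^{4b}B^{-3}+K^b.$$

Hence $u^*(t)\lesssim K^b$.

**Step II: lower bound on $L$.** Fix $s\le D$ and put $\eta=s^{(2\gamma-1)/4}\le1$. Then $\omega T(s)\asymp\eta^2$ and $\sigma s^b\asymp1/\eta$. For $t\le\vartheta T(s)$ with $\vartheta\le1$, Lemma B.1, the bound $\dot x\le\omega y$ and Step I give

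$$y\lesssim\sqrt\vartheta\,\eta,\qquad x\lesssim\eta^3,\qquad U\lesssim1/\eta,\qquad Ay\lesssim\sqrt\vartheta.\tag{10}$$

This proves the early-time assertion of Theorem 4.2. It also gives $r_s\ge1/2$ for all $s\ge CK$ when $C$ is large. Thus $L\gtrsim K^{-q}$.

**Step III: a small loss forces a large $u$.** Let $S\ge1$ be an integer with $L\le cS^{-q}$, where $c$ is small. At least half the tasks in $(S,2S]$ then have $|r_s|\le1/2$. By Lemma B.1(3),

$$u\gtrsim S\mu_S\min\{1,(\sigma_Su)^{-3}\}.$$

Since $S\mu_S\gtrsim S^b$ and $S\mu_S\sigma_S^{-3}\asymp S^{4b}$, either value of the minimum gives $u\gtrsim S^b$. Taking the largest such $S$, or using $u\ge u_0$ if there is none, we obtain

$$u\gtrsim L^{-b/q}.\tag{11}$$

**Step IV: upper bound on $L$.** Consider the initial time interval on which $L\ge\Pi(D)$, where $\Pi(\infty)=0$. Let $S$ be the least positive integer with $\Pi(S)\le L$. Then $S\le D$ and $S\asymp L^{-1/q}$.

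The tasks with $s>S$ and $r_s\ge0$ carry at most half the loss. Every other task satisfies one of two bounds:

- If $s\le S$, Eq. (11) gives $\omega_sA_s^2\ge\omega_s\sigma_s^2u^2\gtrsim S^{-g}\asymp L^{g/q}$.
- If $r_s<0$, Lemma B.1 gives $\omega_sA_s^2>\omega_s/y_s^2\ge2/t$.

Eq. (6) now yields $-\dot L\ge L\min\{2/t,cL^{g/q}\}$. Since $q/g<1$, the quantity $t^{q/g}L$ decreases whenever it exceeds a fixed constant. Including the times with $L<\Pi(D)$, we obtain

$$L\lesssim t^{-q/g}+D^{-q}\asymp K^{-q}.$$

Eq. (11) then gives $u\gtrsim K^b$.

For $t\ge T(D)$, every $s\le D$ has $\omega_sA_s^2\gtrsim D^{-g}$, so $\tilde L$ decays exponentially at least at this rate. Consequently $\tilde L\lesssim t^{-q/g}$ for all $t\ge1$.

**Step V: one task after time $T(s)$.** For $t\ge T(s)$ we have $K\ge s$, so $A\gtrsim1/\eta$. The variable $y$ increases only when $y<1/A$. With Eq. (10), this gives $y\lesssim\eta$ at all times.

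Apply Lemma B.3 at $t_0=RT(s)$, where $R\ge1$, with $\bar y\asymp\eta$ and $a\asymp1/\eta$. Then

$$E\lesssim\eta^4s^\alpha R^{-q/g}s^{-q}=R^{-q/g},\qquad\omega a^2T(s)\asymp1.$$

For $R=1$, the lemma and Eq. (10) give $|r|\lesssim1$ and $m(\infty)\lesssim\eta^3$. Hence $x\lesssim\eta^3$ and $M\lesssim\eta^4$ at all times, proving (a).

For general $R$, it gives $r^2\lesssim e^{-cR}+R^{-q/g}$ when $t\ge2RT(s)$. This is the late-time assertion of Theorem 4.2. ∎

### C.2 The Case $\gamma>1/2$

Let $G(S)=\sum_{s\le S}\mu_s$. The assertion about $u$ in Table 1 is $u\asymp G(K)$.

**Step I: a preliminary bound on $u$.** Use the first entry in Lemma B.2 for $s\le t^{1/h}$ and the third for the other tasks. This gives $u^*(t)\lesssim G(t^{1/h})$ for $t\ge1$. On the window $0\le\omega_st\le(\log s)^2$, it follows that

$$U_s\le\big(s^{-(\beta+\gamma)/2}+s^{1-2\gamma}\big)s^{o(1)}.$$

There are therefore $\nu>0$ and $s_0$, independent of $D$, such that $U_s\le s^{-\nu}\le1/3$ on this window for $s_0\le s\le D$. We enlarge $s_0$ below as needed.

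**Step II: the fitting time.** Let $t_s$ be the first time with $x+y=1$. Before $t_s$ and within the window, $Ay\le(x+y+U)^2/4<1/2$. Eq. (8) gives

$$\sigma u_0(e^{\omega t/2}-1)\le x+y\le s^{-\nu}(e^{\omega t}-1).$$

Thus $\nu\log s\le\omega t_s\lesssim\log s$. In particular, $t_s$ lies in the window and $t_s\asymp T(s)$. Since $r_s\ge1/2$ before $t_s$, we obtain $L\gtrsim K^{-q}$.

The same estimate gives $Ay\le s^{-\nu}$ for $\omega t\le\frac\nu2\log s$. This proves the early-time assertion of Theorem 4.2 for large $s$. For the finitely many other tasks, it follows from Lemma B.1(2) and $u^*(1)\lesssim1$.

Next, $\frac d{dt}(y^2-x^2)=2\omega ryU$, so $0\le y-x\lesssim s^{-\nu}\log s$ at $t_s$. Hence

$$(x,y)(t_s)\to(1/2,1/2),\qquad m(t_s)\to11/24\qquad(s\to\infty).\tag{12}$$

By the monotonicity of $m$, we have $A\ge x\ge1/3$ for all $t\ge t_s$. Summing over tasks in Eq. (2) gives $u\gtrsim G(K)$.

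For $s<s_0$, set $t_s=0$. These tasks always satisfy $A_s\ge\sigma_su_0\gtrsim1$.

**Step III: upper bound on $L$.** Let $\bar K=T^{-1}(t)$. The represented tasks with $t_s>t$ have $s\gtrsim\bar K$ and $0\le r_s\le1$, so they contribute $O(\bar K^{-q})$ to $\tilde L$. Those with $t_s\le t$ have $s\lesssim\bar K$, and therefore

$$\omega_sA_s^2\gtrsim\bar K^{-h}=(1+\log\bar K)/t.$$

Whenever $\bar K^q\tilde L$ exceeds a fixed constant, Eq. (6) gives

$$t\frac d{dt}\log(\bar K^q\tilde L)\le\frac qh-c(1+\log\bar K).$$

The right side is negative after a fixed time. Thus $\tilde L\lesssim\bar K^{-q}$, and $L=\tilde L+\Pi(D)/2\lesssim K^{-q}$.

**Step IV: the conversion curve.** Let $\zeta'=\zeta(1-\zeta^2)$ with $\zeta(0)=1/2$. Fix $R>0$ and put $t_0=t_s+R/\omega$. For large $s$, this time lies in the window and is at most $2t_s$.

In the time variable $\omega t$, the equations for $(x,y)$ depend on the other tasks only through $U$, which tends to zero uniformly on the window. Eq. (12) and continuous dependence give $(x,y)(t_0)\to(\zeta(R),\zeta(R))$, uniformly in $D\ge s$.

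Apply Lemma B.3 at $t_0$ with $\bar y=3/2$ and $a=1/3$. By Step III,

$$E\lesssim s^{\alpha-q}=s^{1-2\gamma}\to0.$$

Let $s\to\infty$ and then $R\to\infty$. Since $\zeta(R)\to1$, we obtain

$$\sup_{D\ge s}\ \sup_{t\ge2t_s}\big(|r_s|+|m_s-2/3|\big)\to0.\tag{13}$$

At these times, the identity $(m+y^3/3+U)y=1-r$ becomes

$$(2/3+y^3/3+U)y=1+o(1).$$

The left side equals $1$ at $y=Y(U)$, and its derivative in $y\ge0$ is at least $2/3+U$. Therefore $U|y-Y(U)|\to0$ uniformly. Choose $C$ with $CT(s)\ge2t_s$. Step I gives $U_s(CT(s))\to0$, which proves (b).

Eq. (13) also gives $x_s\lesssim1$ and the late-time assertion for large $s$. For the finitely many other tasks, use Lemma B.3 with $a=\sigma_su_0$. Starting at time $0$ bounds $r_s$ and $x_s$. Starting at time $t/2$ shows that $r_s(t)\to0$, uniformly in $D$ by Step III.

**Step V: upper bound on $u$.** Take $C$ large. If a represented task has $s>CK$, then $t=T(K)$, and so $\omega_st\le(\gamma-\frac12)(1+\log K)$. By Lemma B.1(2) and $\mu_s\sigma_s\le\Lambda_s^2$, at all times up to $t$,

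$$\sum_{s>CK}\mu_sx_s\le u^*(t)\,(eK)^{\gamma-1/2}\sum_{s>CK}\Lambda_s^2\le\frac{u^*(t)}2.$$

The last inequality uses $\sum_{s>CK}\Lambda_s^2\lesssim(CK)^{1-2\gamma}$. The tasks $s\le CK$ contribute $O(G(K))$ to $u$, since $x_s\lesssim1$. Eq. (2) therefore gives $u^*(t)\lesssim G(K)$. ∎

### C.3 Counting the In-Context Tasks

Use Theorem 4.2 with $\delta=1/4$. If $I_s\ge1/2$, then $s\le D$ and $t>T(s)/C_{1/4}$, so $s\lesssim K$. Also $U_s\ge1/3$, because $y_s\le3/2$.

Conversely, suppose $s\le cK$ and $U_s\ge C$, with $c$ small and $C$ large. Then $M_s+I_s\ge3/4$ and $M_s\le I_s/2$, so $I_s\ge1/2$. For $\beta+\gamma>0$, this proves

$$1+K_{\rm ic}\asymp1+\min\{K,u^{2/(\beta+\gamma)}\}.$$

Substituting the orders of $u$ gives Table 1. For $\beta=\gamma=0$, we have $U_s\asymp K^{1/4}$ for every $s$, so the same two implications give $1+K_{\rm ic}\asymp K$. This completes the proof of Theorem 4.1. ∎
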